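\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[tiny]{titlesec}

\newtheorem{proposition}{\scshape Proposition}
\newtheorem{definition}{\scshape Definition}
\newtheorem{lemma}{\scshape Lemma}
\newtheorem{exa}{\scshape Example}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\val}{\operatorname{val}}

\title{\large\bf The Strength of the $(U,C)$ Inequalities for Least Cost Influence Maximization with Unanimous Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Least cost influence maximization asks for the cheapest partial incentives that make a linear threshold cascade cover a social network. Chen, Pasiliao and Boginski strengthened its arc formulation with the $(U,C)$ inequalities, each of which is supported on one cycle. We ask what these inequalities guarantee on an arbitrary graph. Under equal influence, they involve the incentive of a node on a chordless cycle only if that node needs all of its neighbors, so we study such unanimous thresholds at 100\% adoption. For equal influence we prove that the $(U,C)$ inequalities reduce the integrality gap from unbounded to exactly $2$. One more polynomially separable class reduces it to at most $3/2$, and the proof gives a combinatorial $3/2$-approximation algorithm. The problem is APX-hard, and no ratio below $5/4$ is possible under the Unique Games Conjecture. For unequal influence we prove that the gap lies between $\Gamma(n)$ and $2\Gamma(n)+4$, where $\Gamma(n)$ is the integrality gap of minimum feedback arc set, and that an $\alpha$-approximation for feedback arc set yields an $(\alpha+4)$-approximation.
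\end{abstract}

\section{Introduction}
Some products and conventions are attractive to a user only when nearly all of the user's contacts have adopted them. A cascade of this kind does not sustain itself, and a planner has to pay for it. In the threshold model of Granovetter \cite{Gra}, brought into combinatorial optimization by Kempe et al.\ \cite{KKT}, a user becomes active once the influence of the active neighbors reaches a threshold. In the \emph{least cost influence maximization (LCIM)} problem, the planner may lower the thresholds by partial incentives and wants to spend as little as possible \cite{CGRV,FKLMR,GRZ}.

The exact methods for LCIM rest on linear relaxations. G\"unne\c{c} et al.\ \cite{GRZ} give a totally unimodular formulation for trees with equal influence and 100\% adoption. Fischetti et al.\ \cite{FKLMR} and Ferreira et al.\ \cite{FPV} derive cuts from the fact that every set of active nodes has a first member. Chen, Pasiliao and Boginski \cite{CPB} derive continuous cover and packing inequalities for a single node, and combine them along a cycle into the $(U,C)$ inequalities. On general graphs, the strength of all these cuts has been assessed by computation. We know of no worst-case guarantee for them.

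In this paper we ask how much of the integrality gap the $(U,C)$ inequalities close. Their coefficients indicate where to look. With equal influence, the coefficient of a node on a chordless cycle is defined only if the node cannot be activated for free without all of its neighbors (Proposition~\ref{prop:where}). This is a weighted form of the unanimous threshold model of Chen \cite{Chen}, and it is the setting that we study.

The closest algorithmic results concern cases in which the nodes are weighted alike or the costs are linear. Feige and Kogan \cite[Theorem 1.13]{FK} solve LCIM in polynomial time when all influence weights are $1$ and every threshold equals the degree or the degree minus one. Borsik and Madarasi \cite{BM} minimize a separable convex function of the indegrees over acyclic orientations. They solve the problem when every node has its own linear function, and when all nodes share one function that is linear on the positive integers. They also approximate objectives such as powers of the indegrees. Unanimous LCIM with equal influence lets every node have its own function that is linear on the positive integers, and so contains both exactly solved cases. We show that this common generalization is APX-hard and approximate it within $3/2$. Como et al.\ \cite{CDF} give general bounds on the optimal cost and name approximation algorithms as a direction for research.

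Our method for equal influence is modeled on the local ratio and primal-dual algorithms for feedback vertex set \cite{BBF,BG,CGHW}. From them we take the subtraction of weights, the pruning of solutions, and the separate treatment of cycles that meet the rest of the graph in one node. Chandrasekaran et al.\ \cite{CCFKW} prove that fractional orientations together with cycle inequalities have gap at most $2$ for feedback vertex set, which is the closest analogue of our first result. Their theorem concerns nodes that are bought at a fixed price, whereas here a node pays for each neighbor that it does without.

\subsection{Notation and problem definition}
We write $t^+=\max\{t,0\}$ and $s(K)=\sum_{i\in K}s_i$. The network is a simple graph $G$ on a set $V$ of $n$ nodes, none of them isolated. Each edge $ij$ carries two arcs $(i,j)$ and $(j,i)$, and $E$ is the set of arcs. Node $i$ has neighborhood $N(i)$ and degree $v_i$. We let $e(\cdot)$ count the edges of a graph, or the edges inside a node set. A cycle $C$ has at least three nodes and is identified with its arcs in one direction of traversal. Its node set is $V(C)$.

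The influence weights $d_{ji}$ and thresholds $h_i$ are positive integers. At 100\% adoption, the formulation of \cite{CPB} reads
\begin{subequations}
\begin{align}
\text{(LCIM)}\quad \min\ & \sum_{i\in V}x_i \notag\\
\text{s.t. } & x_i+\sum_{j\in N(i)}d_{ji}y_{ji}\ge h_i \quad \forall i\in V \label{node}\\
& y_{ij}+y_{ji}\le 1\quad \forall (i,j)\in E \label{edge}\\
& \sum_{(k,\ell)\in C}y_{k\ell}\le |C|-1\quad \forall \text{ cycles } C \label{cec}\\
& x\ge 0,\quad y\in\{0,1\}^E. \notag
\end{align}
\end{subequations}
Let $\OPT$ be its optimal value. The arcs with $y_{ij}=1$ are exactly required to point forward in some ordering of $V$. Hence, as is well known (see, e.g., \cite{CDF}), $\OPT$ is the minimum over all orderings $\pi$ of
\[
\cost(\pi)=\sum_{i\in V}\Big(h_i-\sum_{j\in N(i):\ j\text{ precedes } i}d_{ji}\Big)^+ .
\]

\begin{definition}
Let $\lambda_i=\sum_{j\in N(i)}d_{ji}-h_i$. An instance is \emph{unanimous} if $0\le\lambda_i<\min_{j\in N(i)}d_{ji}$ for all $i\in V$. It has \emph{equal influence} if, for every $i$, the weights $d_{ji}$ have a common value $d_i$. The value $d_i$ may vary with $i$.
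\end{definition}

The integrality gap of a relaxation on a class of instances is the supremum of the ratio of $\OPT$ to the value of the relaxation.

\subsection{Main contributions}
For unanimous instances with equal influence, we prove that the relaxation of \cite{CPB} has integrality gap exactly $2$, and that adding a class of subset inequalities gives gap at most $3/2$ (Proposition~\ref{prop:equal}). Both bounds come from one polynomial-time algorithm that solves no linear program. We prove APX-hardness, and hardness within $5/4-\varepsilon$ under the Unique Games Conjecture (Proposition~\ref{prop:hard}). The algorithm extends beyond unanimity: a constant ratio persists as long as $\lambda_i/d_i$ is bounded away from $2$ from below, and no further (Proposition~\ref{prop:kappa}).

For unanimous instances with unequal influence, we show that both the integrality gap and the approximability are those of minimum feedback arc set, up to small constants (Proposition~\ref{prop:unequal}). In particular, the gap is $\Omega(\log n)$ and $O(\log n\log\log n)$.

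\subsection{Outline}
Section~\ref{sec:2} describes the relaxation. Section~\ref{sec:3} treats equal influence and Section~\ref{sec:4} treats unequal influence. Section~\ref{sec:5} lists what remains open.

\section{The $(U,C)$ relaxation under unanimous thresholds}\label{sec:2}

\subsection{Node and cycle inequalities}
Suppose that a continuous cover or packing inequality $x_i+\sum_j\alpha_{ji}y_{ji}\ge\beta_i$ is given for each node. For a cycle $C$ put
\[
\omega_i=h_i-\beta_i+\sum_{j\in N(i)\setminus V(C)}(\alpha_{ji}-d_{ji}).
\]
Let $U\subseteq V(C)$ consist of nodes with $\omega_i>0$. After division by the least common multiple used in \cite[Section 3.2]{CPB}, the $(U,C)$ inequality at 100\% adoption is
\begin{align}
\sum_{i\in U}\frac{1}{\omega_i}\Big(x_i+\sum_{j\in N(i)}\alpha_{ji}y_{ji}-\beta_i\Big)+\sum_{(k,\ell)\in C:\ \ell\notin U}(1-y_{k\ell})\ge 1. \label{uc}
\end{align}
For $U=\varnothing$ this is \eqref{cec}. The restriction to 100\% adoption is natural here, because the version for partial adoption printed in \cite{CPB} cuts off solutions in which all variables at the nodes of $C$ vanish.

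For equal influence, \cite[Section 4]{CPB} takes $\alpha_{ji}=g_i$ and $\beta_i=g_i\sigma_i$, where $\sigma_i=\lceil h_i/d_i\rceil$ and $g_i=h_i-(\sigma_i-1)d_i$.

\begin{proposition}\label{prop:where}
Assume equal influence and $\lambda_i\ge0$, and let $i$ lie on a chordless cycle $C$. Then $\omega_i>0$ if and only if $0<\lambda_i<d_i$.
\end{proposition}
\begin{proof}
We have $h_i-\beta_i=(\sigma_i-1)(d_i-g_i)$, and $v_i-2$ neighbors of $i$ lie outside $V(C)$. Therefore $\omega_i=(d_i-g_i)(\sigma_i-v_i+1)$. Since $g_i\le d_i$ and $\sigma_i\le v_i$, this is positive exactly when $g_i<d_i$ and $\sigma_i=v_i$, that is, when $(v_i-1)d_i<h_i<v_id_i$.
\end{proof}

From now on instances are unanimous, except in Section~\ref{sec:kappa}. Put
\[
c_{ij}=d_{ji}-\lambda_i>0,\qquad q_{ij}=1-y_{ji},\qquad o_i(q)=\sum_{j\in N(i)}q_{ij}.
\]
Thus $q_{ij}=1$ means that $i$ does without the influence of $j$. Constraint \eqref{node} becomes $x_i\ge\sum_jc_{ij}q_{ij}+\lambda_i(o_i(q)-1)$.

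\begin{proposition}\label{prop:node}
Every continuous cover or packing inequality of node $i$ coincides with
\begin{align}
x_i\ge\sum_{j\in N(i)}c_{ij}q_{ij}. \label{pack}
\end{align}
Inequalities \eqref{node} and \eqref{pack} and the bounds $0\le y_{ji}\le1$ describe the convex hull of the solutions of \eqref{node} with $x_i\ge 0$ and binary $y_{ji}$. Moreover, $\omega_i=\lambda_i(|N(i)\cap V(C)|-1)$, and \eqref{uc} is valid.
\end{proposition}
\begin{proof}
We use the definitions in \cite[Section 2.1]{CPB}. A packing has total weight above $h_i$, so it must be $N(i)$, and its inequality is \eqref{pack}. A cover is a minimal set of total weight above $\lambda_i$, so it is a singleton. Its lifting function is $\Phi(d)=(d-\lambda_i)^+$, and its inequality is again \eqref{pack}.

For binary $q$, the least feasible $x_i$ is $\sum_jc_{ij}q_{ij}+\lambda_i(o_i(q)-1)^+$. The hyperplane $o_i(q)=1$ cuts the unit cube into polytopes with binary vertices, and this convex function is affine on each of them. Hence its epigraph over the cube is the convex hull.

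The formula for $\omega_i$ follows from $h_i-\beta_i=(v_i-1)\lambda_i$ and $\alpha_{ji}-d_{ji}=-\lambda_i$. For validity, order the nodes so that all arcs with $y=1$ point forward, and let $\ell$ be the first node of $V(C)$. Then $q_{\ell j}=1$ for all $j\in N(\ell)\cap V(C)$. If $\ell\notin U$, its term in \eqref{uc} equals $1$. If $\ell\in U$, the slack of \eqref{pack} is at least $\lambda_\ell(o_\ell(q)-1)\ge\omega_\ell$. All other terms are nonnegative.
\end{proof}

Let $\LP$ be the minimum of $\sum_ix_i$ subject to \eqref{node}, \eqref{edge}, \eqref{uc}, \eqref{pack} and $y\ge0$. By Proposition~\ref{prop:node}, this relaxation implies every inequality that is valid for a single node.

\subsection{Subset inequalities and separation}
For a graph $H$, let $\mathcal S(H)$ be the set of all $(q,s)$ such that
\begin{subequations}
\begin{align}
&0\le q_{ij}\le1,\quad q_{ij}+q_{ji}\ge1 &&\text{for all arcs }(i,j), \label{s1}\\
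&s_i\ge0,\quad s_i\ge o_i(q)-1 &&\text{for all nodes } i, \label{s2}\\
&\sum_{(k,\ell)\in C}\min\{s_\ell,q_{\ell k}\}\ge1 &&\text{for all cycles } C. \label{s3}
\end{align}
\end{subequations}
Let $\mathcal S^+(H)$ consist of the points of $\mathcal S(H)$ that also satisfy the \emph{subset inequalities}
\begin{align}
s(K)\ge e(K)-|K|+1\qquad\text{for all nonempty node sets } K. \label{subset}
\end{align}
These resemble the strong density inequalities for feedback vertex set \cite{CGHW}. A point of $\mathcal S(H)$ or $\mathcal S^+(H)$ restricts to a point of the same kind on every induced subgraph.

For an ordering $\pi$, let $o_i(\pi)$ be the number of neighbors of $i$ that come after $i$, and let $s_i(\pi)=(o_i(\pi)-1)^+$. The \emph{point of $\pi$} has $s_i=s_i(\pi)$, and $q_{ij}=1$ if $i$ precedes $j$ and $q_{ij}=0$ otherwise. Define
\[
\val(q,s)=\sum_{(i,j)\in E}c_{ij}q_{ij}+\sum_{i\in V}\lambda_is_i ,
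\]
and let $\LP^-$ and $\LP^+$ be the minima of $\val$ over $\mathcal S(G)$ and $\mathcal S^+(G)$.

\begin{lemma}\label{lem:S}
The point of an ordering $\pi$ lies in $\mathcal S^+(G)$ and has value $\cost(\pi)$. We have $\LP^-\le\LP\le\OPT$ and $\LP^+\le\OPT$. One can optimize over $\mathcal S(G)$ and $\mathcal S^+(G)$ in polynomial time.
\end{lemma}
\begin{proof}
The first node of a cycle contributes $1$ to \eqref{s3}. The last node of $K$ has no later neighbor in $K$, and every other node $i$ has at most $1+s_i$, which gives \eqref{subset}. The value was computed in the proof of Proposition~\ref{prop:node}.

Let $(x,y)$ be feasible for $\LP$. Put $s_i=(x_i-\sum_jc_{ij}q_{ij})/\lambda_i$ if $\lambda_i>0$, and $s_i=n$ otherwise. Then \eqref{s1} and \eqref{s2} hold, and $\val(q,s)\le\sum_ix_i$. Given $C$, let $U$ consist of the heads $\ell$ of the arcs $(k,\ell)\in C$ with $s_\ell<q_{\ell k}$. These nodes have $\omega_\ell\ge\lambda_\ell>0$, so \eqref{uc} implies \eqref{s3}.

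To separate \eqref{s3}, give the arc $(k,\ell)$ the length $\min\{s_\ell,q_{\ell k}\}$. For each arc $(k,\ell)$, compute a shortest path from $\ell$ to $k$ that avoids the edge $k\ell$. To separate \eqref{subset}, minimize the submodular function $s(K)+|K|-e(K)$ over the sets containing a given node, for each node in turn. The ellipsoid method completes the proof.
\end{proof}

\begin{exa}\label{ex:need}
\normalfont Let $T$ be a large integer and let all $c_{ij}=1$. On a triangle with $\lambda_i=T$ we have $\OPT=3+T$. The point $q\equiv\frac12$, $s\equiv0$ has value $3$ and satisfies \eqref{uc} for $U=\varnothing$. So the gap is unbounded without the inequalities with $U\neq\varnothing$.

Next take two triangles with a common node $w$, where $\lambda_w=T$ and $\lambda_i=3T$ for $i\ne w$. Either an outer node is first in its triangle or $s_w(\pi)=3$, so $\OPT\ge6+3T$. The point with $q\equiv\frac12$, $s_w=1$ and all other $s_i=0$ has value $6+T$ and satisfies \eqref{uc} for $U=\varnothing$ and $U=V(C)$. So the gap is at least $3$ if only these two choices of $U$ are used.
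\end{exa}

\section{LCIM under equal influence}\label{sec:3}
With equal influence, $c_{ij}=d_i-\lambda_i$ depends only on $i$. The objective therefore has the form
\[
f_{a,b}(q,s)=\sum_i\big(a_io_i(q)+b_is_i\big),\qquad a,b\ge0 .
\]
We write $f_{a,b}(\pi)$ for its value at the point of $\pi$. We will decompose $f_{a,b}$ into simple functions, on each of which every suitably pruned ordering is nearly optimal.

\subsection{Settled orderings}
Throughout this subsection, $H$ is a connected graph whose nodes are partitioned into sets $A$ and $B$, and every node of $B$ has degree at least $2$. Let $\mu=e(H)-|V(H)|+1$. An ordering $\pi$ directs every edge toward its later end, and ``arc'' refers to this orientation.

Let $Z=\{i\in B:o_i(\pi)\le1\}$. The first node of a cycle has two later neighbors, so $H[Z]$ is a forest. A component $K$ of $H[Z]$ is a \emph{basin} if it contains a node with $o_i(\pi)=0$. A basin has $|K|-1$ edges and total outdegree at most $|K|-1$. Hence it contains exactly one such node, and no arc leaves it. The number of basins thus equals the number of nodes of $B$ with outdegree $0$.

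\begin{definition}
An arc $(w,k)$ entering a basin $K$ is \emph{reversible} if every directed path from $w$ to $K$ uses it. An ordering is \emph{settled} if it has no reversible arc.
\end{definition}

\begin{lemma}\label{lem:settle}
Any ordering can be made settled in polynomial time without increasing $o_i$ for any $i\in A$ or $s_i$ for any $i\in B$.
\end{lemma}
\begin{proof}
Let $(w,k)$ be a reversible arc entering $K$. Direct the tree $K$ toward $k$ and replace $(w,k)$ by $(k,w)$. A new directed cycle would have to meet $K$ and leave it through $(k,w)$. Its part from $w$ to the first return to $K$ would be an old directed path avoiding $(w,k)$, which is impossible. So the new orientation comes from an ordering.

All nodes of $K$ now have outdegree $1$, the outdegree of $w$ has dropped by one, and no other outdegree has changed. Since $w\notin Z$, it has not become a node of $B$ with outdegree $0$. The number of basins has therefore dropped by one, and we repeat.
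\end{proof}

Let $t_1$ be the number of basins entered by exactly two arcs, and $t_2$ the number entered by at least three.

\begin{lemma}\label{lem:count}
In a settled ordering, every basin is entered by at least two arcs. If there are exactly two, they have the same tail and all nodes of the basin have degree $2$. Moreover, $t_1+2t_2\le\mu$.
\end{lemma}
\begin{proof}
The number of arcs entering a basin $K$ is its degree sum minus $2(|K|-1)$. This is at least $2$, with equality only if all degrees are $2$. Let $w$ be the last node that has an arc into $K$. A directed path from $w$ can enter $K$ only from $w$ itself. As no arc is reversible, $w$ has at least two arcs into $K$. Mark one of them.

If at least three arcs enter $K$, we mark one more. If all of them have tail $w$, mark a second one. Otherwise let $w'$ be the last tail other than $w$, and mark one arc from $w'$ into $K$. Some directed path from $w'$ to $K$ avoids this arc, and it enters $K$ from $w'$ or from $w$. So either $w'$ has an unmarked arc into $K$, or there is a directed path from $w'$ to $w$. Such a path meets no basin, because no arc leaves a basin and $w\notin Z$. In particular it has no marked arc.

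Do this for all basins. In each basin $K$ the inner edges are unmarked, and so is some arc from $w$ into $K$. Hence the ends of every marked arc are joined by a path of unmarked edges. Deleting the $t_1+2t_2$ marked edges leaves $H$ connected, so there are at most $\mu$ of them.
\end{proof}

A \emph{petal} is a cycle of $H$, taken without direction, in which all nodes but exactly one belong to $B$ and have degree $2$ in $H$. The exceptional node is its \emph{hub}, and the other nodes form its \emph{interior}. Each interior is a component of the subgraph induced by the nodes of $B$ of degree $2$. So interiors are disjoint and contain no hub. Let $r$ be the number of petals and $I$ the union of their interiors. Define
\begin{align}
\psi(q,s)=\sum_{i\in A}o_i(q)+s(B)+s(I). \label{psi}
\end{align}
The interiors count twice in $\psi$. This is what allows the inequalities with $U$ equal to an interior to pay for the petals.

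\begin{lemma}\label{lem:psi}
Let $\pi$ be settled. Then $\psi(\pi)\le2\psi(q,s)$ for all $(q,s)\in\mathcal S(H)$, and $\psi(\pi)\le\frac32\psi(q,s)$ for all $(q,s)\in\mathcal S^+(H)$.
\end{lemma}
\begin{proof}
The outdegrees sum to $e(H)$, and $s_i(\pi)=o_i(\pi)-1$ unless $o_i(\pi)=0$. Therefore
\begin{align}
\psi(\pi)=e(H)-|B|+t_1+t_2+\sum_{i\in I}s_i(\pi). \label{psipi}
\end{align}
If $H$ is a cycle and $A=\varnothing$, then $I=\varnothing$ and $\mu=1$. In that case $\psi(\pi)\le1$ by Lemma~\ref{lem:count}, and $\psi(q,s)\ge1$ by \eqref{s3}. We exclude this case from now on and put
\[
\Lambda=e(H)-|B|+r=\mu-1+|A|+r .
\]

We first show that $\psi(q,s)\ge\Lambda$ on $\mathcal S(H)$. Consider a petal with hub $w$ and interior $P$, and let $k,k'$ be the neighbors of $w$ in $P$. Inequality \eqref{s3} for the two directions of the petal gives $s(P)+q_{wk}\ge1$ and $s(P)+q_{wk'}\ge1$. So $q_{wk}+q_{wk'}+2s(P)\ge2$. Together with \eqref{s2}, and with \eqref{s1} on the edges of $H-I$, this yields
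\[
\psi(q,s)\ge\sum_{i\notin I}o_i(q)-|B\setminus I|+2s(I)\ge e(H-I)+2r-|B\setminus I| .
\]
Since $e(H-I)=e(H)-|I|-r$, the right side equals $\Lambda$.

We next show that $\psi(\pi)\le\Lambda+\lfloor\mu/2\rfloor$. An interior contains at most one node of outdegree $2$. Otherwise, take two such nodes that are consecutive along the interior. They are not adjacent, and the nodes between them form a basin entered by exactly two arcs with different tails, contrary to Lemma~\ref{lem:count}. So each interior contributes at most $1$ to the last sum in \eqref{psipi}.

A basin entered by exactly two arcs forms a cycle with their common tail, by Lemma~\ref{lem:count}. This tail is not a node of $B$ of degree $2$, for then $H$ would be the excluded cycle. Hence the basin is an interior, and it contributes $0$. The last sum in \eqref{psipi} is thus at most $r-t_1$, and $\psi(\pi)\le\Lambda+t_2\le\Lambda+\lfloor\mu/2\rfloor$. We finish with two cases.

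\smallskip\noindent{\scshape Case 1.} Suppose $|A|+r\ge1$. Then $\Lambda\ge\mu$, and so $\psi(\pi)\le\frac32\Lambda\le\frac32\psi(q,s)$.

\smallskip\noindent{\scshape Case 2.} Suppose $|A|=r=0$. Then $H$ has minimum degree at least $2$ and is not a cycle, so $\mu\ge2$. Hence $\lfloor\mu/2\rfloor\le\mu-1=\Lambda$ and $\psi(\pi)\le2\Lambda\le2\psi(q,s)$. On $\mathcal S^+(H)$, inequality \eqref{subset} with $K=V(H)$ gives $\psi(q,s)\ge\mu$, while $\psi(\pi)\le\frac32\mu$.
\end{proof}

\subsection{A local ratio algorithm}
\begin{proposition}\label{prop:alg}
Given a graph $H$ and rational $a,b\ge0$, one can compute in polynomial time an ordering $\pi$ such that
\[
f_{a,b}(\pi)\le2\min_{\mathcal S(H)}f_{a,b}\qquad\text{and}\qquad f_{a,b}(\pi)\le\tfrac32\min_{\mathcal S^+(H)}f_{a,b}.
\]
\end{proposition}
\begin{proof}
We use induction on the number of nodes plus the number of positive entries of $(a,b)$. The empty graph is trivial. If $H$ is disconnected, we treat its components separately. So let $H$ be connected.

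\smallskip\noindent{\scshape Case 1.} Suppose some node $i$ has $a_i=0$, and has $b_i=0$ or degree at most $1$. Order $H-i$ recursively and place $i$ first. Node $i$ costs nothing, and the outdegrees of the other nodes are as in $H-i$. Restricting a point $(q,s)$ to $H-i$ does not increase its value, so both bounds hold.

\smallskip\noindent{\scshape Case 2.} Otherwise let $A=\{i:a_i>0\}$ and $B=\{i:a_i=0\}$. Every node of $B$ has $b_i>0$ and degree at least $2$. Let $\psi$ be given by \eqref{psi}. Choose the largest $\varepsilon$ such that
\[
f_{a,b}=f_{a',b'}+\varepsilon\psi\qquad\text{with } a',b'\ge0,
\]
where $a'_i=a_i-\varepsilon$ on $A$, $b'_i=b_i-\varepsilon$ on $B\setminus I$, $b'_i=b_i-2\varepsilon$ on $I$, and the other entries are unchanged. Then $\varepsilon>0$ and some positive entry becomes zero. Compute an ordering for $(H,a',b')$ recursively and settle it by Lemma~\ref{lem:settle}. Settling does not increase $f_{a',b'}$, because $a'_i=0$ on $B$ and $s_i$ is a nondecreasing function of $o_i$. For any fixed point $(q,s)$, the resulting ordering satisfies the required bound for $f_{a',b'}$ by induction and for $\psi$ by Lemma~\ref{lem:psi}. Adding the two gives the bound for $f_{a,b}$.

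\smallskip
Each occurrence of Case 1 removes a node, and each occurrence of Case 2 makes an entry zero and at most doubles the common denominator. So the running time is polynomial.
\end{proof}

\begin{proposition}\label{prop:equal}
On unanimous instances with equal influence, the integrality gap of $\LP$ is exactly $2$ and that of $\LP^+$ is at most $3/2$. An ordering of cost at most $\frac32\OPT$ can be found in polynomial time.
\end{proposition}
\begin{proof}
For the upper bounds, apply Proposition~\ref{prop:alg} with $a_i=d_i-\lambda_i$ and $b_i=\lambda_i$, and use Lemma~\ref{lem:S}.

For the lower bound, take $G=K_{2,3}$ with $d_i=T+1$ and $\lambda_i=T$ for all $i$. By \eqref{subset}, every ordering has $\sum_is_i(\pi)\ge2$, so $\OPT\ge6+2T$. Now let $y\equiv\frac12$. Put $x_i=\frac32+\frac T2$ at the two nodes of degree $3$ and $x_i=1$ at the others. Constraints \eqref{node}, \eqref{edge} and \eqref{pack} hold. Every cycle is chordless and contains both nodes of degree $3$. Each of these two nodes contributes $\frac12$ to \eqref{uc}, whether or not it lies in $U$. Hence $\LP\le6+T$, and the ratio tends to $2$ as $T\to\infty$.
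\end{proof}

\subsection{Hardness of approximation}
For a digraph $D$, let $\tau(D)$ be the least number of backward arcs in an ordering of its nodes. We use the following result of Guruswami et al.\ \cite{GHMRC}. Under the Unique Games Conjecture, for every $\eta>0$ it is NP-hard to distinguish digraphs with $M$ arcs and $\tau(D)\le\eta M$ from those with $\tau(D)\ge(\frac12-\eta)M$. Here parallel arcs are allowed, so arc weights can be removed by rounding. A proof of the conjecture has been announced in \cite{OAI}, but we keep it as a hypothesis.

\begin{proposition}\label{prop:hard}
Unanimous LCIM with equal influence is APX-hard. Under the Unique Games Conjecture, it is NP-hard to approximate its optimal value within $\frac54-\varepsilon$, for every $\varepsilon>0$.
\end{proposition}
\begin{proof}
Let $D$ have $M$ arcs and no loops or isolated nodes, and let $T$ be a large integer. The nodes of $D$ become \emph{terminals}, with $d_i=T$ and $\lambda_i=0$. A terminal thus pays $To_i$. For each arc $(u,w)$ of $D$, add two new nodes $k,k'$ and the edges $uk$, $uk'$, $kk'$, $kw$. The new nodes have $d_i=3T+1$ and $\lambda_i=3T$, so they pay $o_i+3Ts_i$.

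Given an ordering, charge to $(u,w)$ the payments of $k$ and $k'$, and the payments of $u$ and $w$ for these four edges. If $k$ or $k'$ has two later neighbors, the charge is at least $3T$. Otherwise $u$ is first in the triangle $ukk'$ and pays $2T$. If in addition $w$ precedes $u$, then $w$ precedes $k$ and pays $T$. So an ordering whose terminals leave $B_0$ arcs of $D$ backward costs at least $T(2M+B_0)$.

Conversely, take an ordering of the terminals. For a forward arc $(u,w)$, insert $k'$ and then $k$ between $u$ and the next terminal, at a charge of $2T+2$. For a backward arc, append $k'$ and then $k$ at the end, at a charge of $3T+1$. Therefore
\[
T(2M+\tau(D))\le\OPT\le T(2M+\tau(D))+2M .
\]
The two cases of \cite{GHMRC} differ by a factor of at least $(\frac52-\eta)/(2+\eta+2/T)$, which tends to $\frac54$.

Finally, an ordering of cost at most $(1+\eta)\OPT$ has $B_0\le\tau(D)+O(\eta+1/T)M$, and $M-\tau(D)\ge M/2$. So the reduction preserves approximation schemes for maximum acyclic subgraph, which is APX-hard \cite{PY}.
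\end{proof}

Under the same hypothesis, and unless $\mathrm P=\mathrm{NP}$, no relaxation solvable in polynomial time has gap below $5/4$.

\subsection{Thresholds below unanimity}\label{sec:kappa}
In this subsection we assume only equal influence and $\lambda_i\ge0$. The ratio $\kappa_i=\lambda_i/d_i$ is the number of neighbors, possibly fractional, that node $i$ can do without. Node $i$ pays $d_i(o_i-\kappa_i)^+$.

\begin{proposition}\label{prop:kappa}
For $1\le\kappa<2$, the instances with all $\kappa_i\le\kappa$ can be approximated within $\frac{3}{2(2-\kappa)}$ in polynomial time. For $\kappa=2$, no constant ratio is possible unless $\mathrm P=\mathrm{NP}$.
\end{proposition}
\begin{proof}
If $\kappa_i\le1$, put $a_i=d_i-\lambda_i$ and $b_i=\lambda_i$, which represents the payment of $i$ exactly. Otherwise put $a_i=0$ and $b_i=d_i$. In the latter case $(2-\kappa)s_i\le(o_i-\kappa_i)^+\le s_i$ for every ordering. Hence $(2-\kappa)f_{a,b}(\pi)\le\cost(\pi)\le f_{a,b}(\pi)$, and Proposition~\ref{prop:alg} gives the first claim.

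The second claim is an immediate consequence of \cite[Theorem 1.8]{FK}. That theorem implies that, unless $\mathrm P=\mathrm{NP}$, minimum target set selection has no constant-factor approximation on cubic graphs with thresholds in $\{1,2\}$. With $d_i=1$ these instances have $\kappa_i\le2$. A target set of size $p$ gives incentives of cost at most $2p$. The paid nodes of an ordering of cost $p$ form a target set of size at most $p$.
\end{proof}

\section{LCIM under unequal influence}\label{sec:4}
Let $D$ be a digraph without loops, parallel arcs or antiparallel arcs, and let $\rho\ge0$ be integer arc weights. Let $\tau(D,\rho)$ be the least weight of a feedback arc set, which is also the least weight of the backward arcs of an ordering. Let $\tau^*(D,\rho)$ be the minimum of $\sum_e\rho_e\xi_e$ over all $\xi\ge0$ that give every directed cycle length at least $1$. For $n\ge3$, let $\Gamma(n)$ be the supremum of $\tau/\tau^*$ over all such weighted digraphs with at most $n$ nodes and $\tau^*>0$. It is known that $\Gamma(n)$ is $\Omega(\log n)$ and $O(\log n\log\log n)$, and that the upper bound is attained in polynomial time \cite{ENSS,Sey}.

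\subsection{Rounding to a feedback arc set instance}
Fix $(q,s)\in\mathcal S(G)$ and a number $\theta\in(0,\frac12)$. Call an arc $(i,j)\in E$ \emph{strong} if $q_{ji}\le\theta$, and \emph{paid} if $q_{ij}>\theta$. So $(i,j)$ is paid exactly when $(j,i)$ is not strong. By \eqref{s1}, strong arcs are paid, and hence no two strong arcs are antiparallel. Let $W$ be the set of nodes with no outgoing strong arc. Let $D$ be the digraph of the strong arcs with both ends in $V\setminus W$, with weights
\[
\rho_{k\ell}=c_{\ell k}+\lambda_\ell .
\]

\begin{lemma}\label{lem:round}
One can choose $\theta$ in polynomial time so that every ordering of $D$, with backward arcs of total weight $R$, extends in polynomial time to an ordering of $V$ of cost at most $4\val(q,s)+R$.
\end{lemma}
\begin{proof}
Let $n_i$ be the number of paid arcs leaving $i$, and put
\[
F(\theta)=\sum_{(i,j)\text{ paid}}c_{ij}+\sum_{i\notin W}\lambda_i(n_i-1).
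\]
Draw $\theta$ uniformly from $(0,\frac12)$. An arc $(i,j)$ is paid with probability at most $2q_{ij}$. For a node $i$, let $j^*$ minimize $q_{ji}$ over $j\in N(i)$, and let $\eta=q_{j^*i}$. Then $i\notin W$ exactly when $\theta\ge\eta$, and in that case $(i,j^*)$ is paid. So the expected coefficient of $\lambda_i$ in $F$ is at most
\[
2\sum_{j\ne j^*}(q_{ij}-\eta)^+\le2\big(o_i(q)-q_{ij^*}-\eta\big)^+\le2\big(o_i(q)-1\big)^+\le2s_i .
\]
Hence $F(\theta)\le2\val(q,s)$ for some $\theta$. We find it by trying the at most $|E|+1$ essentially different values.

Apply Proposition~\ref{prop:alg} to $G[W]$ with $a=0$ and $b=\lambda$, and append the resulting ordering of $W$ to the given ordering of $V\setminus W$. Call the result $\pi$. All later neighbors of a node of $W$ lie in $W$, so
\[
\sum_{i\in W}\lambda_is_i(\pi)\le2\sum_{i\in W}\lambda_is_i\le2\val(q,s).
\]
Now suppose that $i$ precedes its neighbor $j$ and $(i,j)$ is not paid. Then $(j,i)$ is strong, so $j\notin W$, and hence $i\notin W$. Thus $(j,i)$ is a backward arc of $D$, of weight $c_{ij}+\lambda_i$. For $i\notin W$ we have $n_i\ge1$, so $s_i(\pi)$ is at most $n_i-1$ plus the number of backward arcs of $D$ with head $i$. The remaining cost of $\pi$ is therefore at most $F(\theta)+R$.
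\end{proof}

It remains to bound the feedback arc set instance. The lengths in \eqref{s3} cannot serve directly as a fractional solution, since they would charge $\lambda_\ell s_\ell$ once for every arc entering $\ell$. We divide $s_\ell$ among these arcs instead, and show that a cycle keeps length at least $\frac12$.

\begin{lemma}\label{lem:fas}
For every $\theta$, we have $\tau^*(D,\rho)\le2\val(q,s)$ and $\tau(D,\rho)\le\OPT$.
\end{lemma}
\begin{proof}
For a node $\ell$ of $D$, let $Y_\ell$ be the sum of $q_{\ell k}$ over the arcs $(k,\ell)$ of $D$. For each such arc put
\[
\xi_{k\ell}=\frac{q_{\ell k}\,s_\ell}{\max\{s_\ell,Y_\ell\}},
\]
with $\xi_{k\ell}=0$ if the denominator vanishes. Then $\xi_{k\ell}\le q_{\ell k}$ and $\sum_k\xi_{k\ell}\le s_\ell$. Consequently $\sum_e\rho_e\xi_e\le\val(q,s)$.

Let $(k,\ell)$ and $(\ell,j)$ be consecutive arcs of a directed cycle $C$ of $D$. Write $p=q_{\ell k}$, $p'=q_{j\ell}$ and $z=s_\ell$. Since $(j,\ell)$ is not an arc of $D$, inequalities \eqref{s1} and \eqref{s2} give
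\[
p\le Y_\ell\le o_\ell(q)-q_{\ell j}\le z+p' .
\]
We claim that
\begin{align}
2\min\{z,p\}+p-p'\le4\xi_{k\ell}. \label{tele}
\end{align}
This is clear if $z+p'=0$. Otherwise $\xi_{k\ell}\ge pz/(z+p')$, and it suffices to prove \eqref{tele} with this value in place of $\xi_{k\ell}$. Both sides are then affine in $p$ on $[0,z]$ and on $[z,z+p']$. At $p=0$ the inequality reads $-p'\le0$. At $p=z$ it reads $(3z-p')(z+p')\le4z^2$, which is $(z-p')^2\ge0$. At $p=z+p'$ it reads $3z\le4z$. This proves the claim.

Sum \eqref{tele} around $C$. The terms $p-p'$ cancel, since the value $p'$ at one node is the value $p$ at the next. As $D$ has no antiparallel arcs, $C$ has at least three nodes, and \eqref{s3} gives $\xi(C)\ge\frac12$. So $2\xi$ is feasible, which proves the first bound.

For the second bound, let $\pi$ be an optimal ordering of $V$. Let $X$ be the set of arcs $(k,\ell)$ of $D$ that are backward in $\pi$ and whose head $\ell$ has an outgoing forward arc in $D$. Every directed cycle meets $X$, namely in the arc entering its first node. Suppose that $\ell$ is the head of some arcs of $X$. Their tails and the head of the forward arc are distinct later neighbors of $\ell$, so there are at most $s_\ell(\pi)$ such arcs. Also, $\pi$ pays $c_{\ell k}$ for each $(k,\ell)\in X$. Hence $\rho(X)\le\cost(\pi)$.
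\end{proof}

\subsection{Equivalence with minimum feedback arc set}
\begin{proposition}\label{prop:unequal}
On unanimous instances with at most $n$ nodes, the integrality gap of $\LP$ lies between $\Gamma(n)$ and $2\Gamma(n)+4$. Let $\alpha$ be a nondecreasing function of $n$. A polynomial-time $\alpha$-approximation for minimum feedback arc set yields an $(\alpha+4)$-approximation for unanimous LCIM. Conversely, an $\alpha$-approximation for unanimous LCIM yields a $(1+\varepsilon)\alpha$-approximation for minimum feedback arc set, for every $\varepsilon>0$.
\end{proposition}
\begin{proof}
Let $(q,s)$ attain $\LP^-$. Lemmas~\ref{lem:round} and~\ref{lem:fas} give
\[
\OPT\le4\LP^-+\tau(D,\rho)\le(4+2\Gamma(n))\,\LP^- .
\]
They also show that an $\alpha$-approximate ordering of $D$ extends to an ordering of cost at most $4\LP^-+\alpha\OPT$. With Lemma~\ref{lem:S}, this proves both upper bounds.

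For the converse statements, let $(D,\rho)$ now be any feedback arc set instance on $n$ nodes, none of them isolated, and let $G$ be its underlying graph. For each arc $(i,j)$ of $D$ put $d_{ij}=T\rho_{ij}+2$ and $d_{ji}=2$, and choose the thresholds so that all $\lambda_i=1$. An ordering with backward weight $R$ costs between $TR$ and $TR+n^2$. Taking $T\ge n^2/\varepsilon$ proves the last claim, since the case $\tau=0$ is trivial and otherwise $\tau\ge1$.

It remains to show that $\LP\le T\tau^*+2n^2$, for then $T\to\infty$ gives the lower bound $\Gamma(n)$. The argument follows the comparison of the two standard acyclic subgraph relaxations by Newman and Vempala \cite{NV}. Choose an optimal fractional solution $\xi$ that is coordinatewise minimal. Then $\xi\le1$, and every arc with $\xi_e>0$ lies on a directed cycle of length exactly $1$. For each arc $(i,j)$ of $D$ put $y_{ij}=1-\xi_{ij}$ and $y_{ji}=\xi_{ij}$, and let $x_i=\sum_jc_{ij}q_{ij}+n$. The total cost is at most $T\tau^*+2n^2$. Constraints \eqref{node}, \eqref{edge} and \eqref{pack} hold. So does \eqref{uc} for $U\ne\varnothing$, because $\omega_i\le n$.

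For $U=\varnothing$, consider a cycle $C$ of $G$. A step $(k,\ell)$ of $C$ contributes $\xi_{k\ell}$ to \eqref{uc} if it is an arc of $D$, and $1-\xi_{\ell k}$ otherwise. If a step of the second kind has $\xi_{\ell k}=0$, we are done. Otherwise, replace each such step by a directed path of $D$ from $k$ to $\ell$ of length $1-\xi_{\ell k}$. The result is a closed directed walk in $D$ whose length is the left side of \eqref{uc}. It contains a directed cycle, so this length is at least $1$.
\end{proof}

In particular, unanimous LCIM has an $O(\log n\log\log n)$-approximation, and any improvement in the order of the ratio for feedback arc set carries over to it.

\section{Conclusion}\label{sec:5}
We have determined the worst-case strength of the $(U,C)$ inequalities for unanimous thresholds. With equal influence they bound the optimal cost within a factor of exactly $2$ on every graph, although each of them is built on a single cycle. With unequal influence they are as strong, up to a constant factor, as the cycle inequalities are for feedback arc set. For equal influence we have not found the exact approximation threshold. Under the Unique Games Conjecture it lies between $5/4$ and $3/2$, and the exact gap of $\LP^+$ is also open. The loss in Lemma~\ref{lem:psi} comes from the basins counted by $t_2$, and a better algorithm of this type would have to avoid a constant fraction of them. We have not tested the subset inequalities \eqref{subset} computationally, and their effect in a branch-and-cut code would be worth measuring.

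\end{document}
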